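# Vanilla Gradient Descent on ReLU Networks: Learning an Unknown Link with Constant Width, Nearly Linear Samples, and Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahankali et al. (2023) proved that unmodified gradient descent on a two-layer network with a quartic activation learns certain single-index targets from $d^{3.1}$ samples, whereas kernel methods need about $d^4$. They asked whether this extends to ReLU, and whether nearly linear sample size is possible. For Gaussian inputs we obtain both at once. Full-batch projected gradient descent on a ReLU network, with uniform initialization and a constant step size, reaches any fixed test error in $O(\log d)$ steps from $d\,\mathrm{polylog}\,d$ samples. The width does not depend on $d$. The link function is unknown and non-polynomial. It may be any finite mixture, or a generic member, of the class of even links that the architecture can express. On the same targets, kernel methods cannot reach arbitrarily small error with any fixed polynomial number of samples. The proof has two new ingredients: a global convergence theorem for the infinite-width ReLU dynamics, and an analysis of the discontinuous empirical gradient at a scale far below its sampling error.

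## 1 Introduction

Why do neural networks trained by gradient descent need fewer samples than kernel methods? The neural tangent kernel (NTK) analysis [JGH18] cannot say, because it describes a regime in which the network is itself a kernel method. Most results that go further change the algorithm, for instance by training the layers in separate stages [DLS22, ABM22, BBSS22]. Mean-field theory [MMN18, CB18] treats the unmodified algorithm, but usually only at infinite width or over bounded time.

Mahankali, HaoChen, Dong, Glasgow and Ma [M+23] gave an end-to-end guarantee for the unmodified algorithm. Their network has unit-norm neurons and output weights $1/m$. Their target is $h(q^\top x)$, with an unknown direction $q$ and an unknown even link $h$. In general no single neuron represents this target, so training must arrange the whole distribution of overlaps between the neurons and $q$. For a quartic activation and a restricted family of quartic links, they show that about $d^{3.1}$ samples and width $d^{4.05}$ suffice. Their first two open questions concern ReLU and nearly linear sample size.

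As far as we know, later work does not settle these questions. Glasgow, Wu and Bruna [GWB25] handle higher information exponents, for a smooth activation equal to the link. Zhou et al. [ZXDF26] treat orthogonal teachers that share the student's activation, using a slightly modified flow, $d^{3+c}$ samples and width at least $d^3$. The nearly linear full-batch guarantees for even links in [CCFM19, K+26] concern one quadratic or truncated quadratic neuron with a known link.

In this paper we analyze the algorithm of [M+23] with ReLU activation and Gaussian inputs. Our main result (Theorem 3.3) gives any fixed accuracy with $d\,\mathrm{polylog}\,d$ samples, $O(\log d)$ iterations and dimension-free width. All even Hermite coefficients of the targets are nonzero, so the advantage over kernels exceeds every polynomial (Theorem 3.4).

ReLU creates two difficulties. The first is that the infinite-width dynamics must match infinitely many moments. We use Descartes' rule of signs to show that every suboptimal stationary distribution has an unstable atom. We then use the Ax–Schanuel theorem to show that the dynamics cannot drift among such distributions.

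The second is that the empirical gradient is discontinuous. The initial overlaps have size $d^{-1/2}$, while the sampling error of the gradient has size $\sqrt{d/n}=1/\mathrm{polylog}\,d$. The analyses in [CCFM19, M+23] keep the iterates close to an auxiliary trajectory by using smoothness, which is unavailable here. We show instead that the discontinuity helps. It makes the successive iterates quantitatively linearly independent, and this lets us treat the signal as a small shift of a Gaussian vector. It follows that the sampling error along $q$ is a vanishing fraction of the signal.

## 2 Preliminaries and Notations

Let $\sigma(s)=\max(s,0)$ and $\ell=\log d$. Let $\mathcal P$ be the space of probability measures on $[0,1]$ with the weak topology. We write $\|\cdot\|$ for the Euclidean, operator or Gaussian $L^2$ norm. Scalar functions act entrywise on vectors and matrices.

The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide constants that depend only on the step size, link, noise level and target accuracy. The constant in $O_m(\cdot)$ may also depend on the width $m$. The notation $\tilde O(\cdot)$ further hides a factor $\ell^c$ with $c$ universal. We always take $m$ large first and then $d$ large. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the admissible sample sizes.

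**The ReLU kernel.** For unit vectors $u,u'$ and $x\sim N(0,I_d)$, we have $\mathbb E[\sigma(u^\top x)\sigma(u'^\top x)]=\kappa(u^\top u')$ [CS09], where
$$\kappa(c)=\frac c4+k(c),\qquad k(c)=\frac{\sqrt{1-c^2}+c\arcsin c}{2\pi}=\sum_{p\ge0}k_pc^{2p}.$$
Since $k'=\frac1{2\pi}\arcsin$, all $k_p$ are positive, $\sum_p2pk_p=\frac14$, and $\kappa''\ge\frac1{2\pi}$. The other standard facts we use are stated in Appendix D.

## 3 Main Results

*Two-layer networks.* For $U=(u_1,\dots,u_m)$ with unit columns in $\mathbb R^d$, let $f_U(x)=\frac1m\sum_j\sigma(u_j^\top x)$.

*Target function.* The target is $h_\nu(q^\top x)$, where the unit vector $q$ and the measure $\nu\in\mathcal P$ are unknown, and
$$h_\nu(s)=\frac12\int\mathbb E_{g\sim N(0,1)}\big|as+\sqrt{1-a^2}\,g\big|\,d\nu(a).$$
This link is even and $\frac12$-Lipschitz. The parametrization loses nothing:

**Lemma 3.1 (Expressivity).** *Let $h\in L^2(N(0,1))$ be even. Then $\|f_U-h(q^\top\cdot)\|$ can be made arbitrarily small, over all $d$, $m$ and $U$, if and only if $h=h_\nu$ for some $\nu\in\mathcal P$.*

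*Data, loss and algorithm.* We observe $n$ independent samples $x\sim N(0,I_d)$, $y=h_\nu(q^\top x)+\zeta$, with independent noise $\zeta\sim N(0,\varsigma^2)$ and $\varsigma\ge0$. The initial neurons are independent and uniform on the sphere. Projected gradient descent on the empirical squared loss is
$$u_{t+1,j}=\frac{u_{t,j}-\eta(I-u_{t,j}u_{t,j}^\top)\hat g_j(U_t)}{\|u_{t,j}-\eta(I-u_{t,j}u_{t,j}^\top)\hat g_j(U_t)\|},\qquad \hat g_j(U)=\frac1n\sum_{i=1}^n(f_U(x_i)-y_i)\mathbf 1\{u_j^\top x_i>0\}x_i.$$
The *population step* uses $g_j(U)=\mathbb E\hat g_j(U)$ in place of $\hat g_j(U)$.

Write $Q=U^\top U$, $w=U^\top q$, $\bar u=\frac1m\sum_ju_j$ and $Y(s)=\int k(as)\,d\nu(a)$. The test error is
$$L(U)=\tfrac12\|f_U-h_\nu(q^\top\cdot)\|^2=\tfrac18\|\bar u\|^2+\frac1{2m^2}\sum_{j,l}k(Q_{jl})-\frac1m\sum_jY(w_j)+\tfrac12\|h_\nu\|^2.\tag{3.1}$$
Put $\lambda=Y''(0)=\frac1{2\pi}\int a^2d\nu$ and $\Lambda=1+\eta\lambda$.

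**Population, infinite-width dynamics.** As in [M+23], the limiting dynamics are one-dimensional. The state is the law $\rho\in\mathcal P$ of the absolute overlap of a neuron with $q$. We write overlaps as $\sin\theta$, and identify $\rho$ with the law of $|\theta|$ when convenient. Define
$$\mathcal L(\rho)=\tfrac12\|h_\rho-h_\nu\|^2=\frac12\sum_pk_p\Big(\int a^{2p}\,d(\rho-\nu)\Big)^2,$$
$$v_\rho(\theta)=-\frac{\cos\theta}{2\pi}\int a\arcsin(a\sin\theta)\,d(\rho-\nu)(a),\qquad\mathcal T_\rho(\theta)=\theta+\arctan(\eta v_\rho(\theta)).$$
Then $\rho_{t+1}$ is the image of $\rho_t$ under $\mathcal T_{\rho_t}$.

**Theorem 3.2 (Population, infinite-width dynamics).** *Let $\nu$ be finitely supported, let $0<\eta\le1$, and let $\rho_0$ have no atoms. Then $\rho_t\to\nu$ and $\mathcal L(\rho_t)\to0$.*

Our main theorem concerns the actual algorithm.

**Theorem 3.3 (Empirical, finite-width dynamics).** *There are universal constants $\eta_0,C>0$ with the following property. For each $\eta\in(0,\eta_0]$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal P\setminus\{\delta_0\}$ that contains every finitely supported $\nu\ne\delta_0$. For all $\nu\in\mathcal G$, $\varsigma\ge0$ and $\epsilon>0$, there are $m_0$ and $T_0$, independent of $d$, such that the following holds.*

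*Fix any $m\ge m_0$. For all sufficiently large $d$, every $q$ and every $n\ge d(\log d)^C$, with probability at least $1-\epsilon$,*
$$L(U_t)\le\epsilon\qquad\text{whenever}\qquad\frac{\log d}{2\log\Lambda}+T_0\le t\le(\log d)^2.$$

The excluded measure $\delta_0$ gives a constant link. Finite mixtures already form a rich class: by Carathéodory's theorem, every expressible even link agrees with one up to any prescribed Hermite degree. In particular, the moments $\gamma_2=\int a^2d\nu$ and $\gamma_4=\int a^4d\nu$ may lie anywhere in the region $0<\gamma_2^2\le\gamma_4\le\gamma_2$. The corresponding assumption in [M+23] requires $\gamma_2$ to be small and $1.1\gamma_2^2\le\gamma_4\lesssim\gamma_2^2$.

The constants $m_0$ and $T_0$ come from compactness. We do not bound their dependence on $\nu$ or $\epsilon$.

**Theorem 3.4 (Lower bound for kernel methods).** *Let $\nu\ne\delta_0$ and $p\ge1$, and let $q$ be uniform on the sphere. For any subspace $\mathcal S\subset L^2$ of dimension at most $n$ that is independent of $q$,*
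$$\mathbb E_q\inf_{f\in\mathcal S}\|f-h_\nu(q^\top\cdot)\|^2\ge k_p\Big(\int a^{2p}d\nu\Big)^2\Big(1-C_p\frac{\sqrt n}{d^p}\Big),$$
*where $C_p$ depends only on $p$.*

This applies to the span of the kernel sections at the training inputs, for any kernel. So for every $p$ there is a constant accuracy at which kernel methods need order $d^{2p}$ samples, while gradient descent needs only $d(\log d)^C$. Lemma 3.1 and Theorem 3.4 are proved in Appendix C.

## 4 Analysis of Population Dynamics

This section outlines the proof of Theorem 3.2. Full proofs are in Appendix A.

**Lemma 4.1 (Descent).** *Let $\eta\le1$. The map $(\rho,\nu)\mapsto v_\rho$ is continuous into $C^1[-\frac\pi2,\frac\pi2]$. Each $\mathcal T_\rho$ is an odd bijection of this interval with derivative in $[\frac12,\frac32]$. Moreover,*
$$\mathcal L(\rho_{t+1})\le\mathcal L(\rho_t)-\tfrac12\int(\mathcal T_{\rho_t}(\theta)-\theta)^2d\rho_t.$$

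Call $\rho$ *stationary* if $v_\rho$ vanishes on its support. By Lemma 4.1, all limit points of the dynamics are stationary. Every suboptimal one contains a cluster of neurons that the dynamics pull apart.

**Lemma 4.2 (Unstable atom).** *Suppose $\nu$ is supported on $N$ points and $\rho\ne\nu$ is stationary. Then $\rho$ is supported on at most $2N+3$ points, and $v_\rho'>0$ at one of them.*

This alone does not give convergence. The trajectory might drift along a continuum of stationary distributions, compressing one cluster while another expands. Late in training the masses of the clusters are almost frozen, so the next lemma excludes this behavior. Its proof uses the transcendence of $\arcsin$.

**Lemma 4.3 (No continuum at fixed masses).** *Let $\nu$ be finitely supported, and fix $\pi_1,\dots,\pi_r>0$ with sum one. Only countably many tuples $0\le w_1<\dots<w_r\le1$ make $\sum_i\pi_i\delta_{w_i}$ stationary.*

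Hence $\rho_t$ converges. An atomless distribution cannot converge onto an unstable atom, which proves Theorem 3.2.

For the finite network we need a version that is uniform over small Gaussian initializations. Given $\beta>0$, let $\theta_0(\gamma)=\arctan(\beta\gamma)$ and $\theta_{s+1}=\mathcal T_{\rho_s}\circ\theta_s$. Here $\rho_s$ is the law of $|\sin\theta_s(\gamma)|$ for $\gamma\sim N(0,1)$.

**Lemma 4.4 (Small Gaussian start).**

*(a) Let $\nu\ne\delta_0$ and $\bar\beta\ge1$. While $\beta\Lambda^s\le2\bar\beta$, we have $|\theta_s(\gamma)|\le C'\beta\Lambda^s|\gamma|$, where $C'$ depends only on $\eta,\nu,\bar\beta$.*

*(b) There is a set $\mathcal G$ as described in Theorem 3.3 with the following property. For all $\nu\in\mathcal G$ and $\epsilon>0$, there is $\bar\beta\ge1$ such that $\mathcal L(\rho_s)\le\epsilon/2$ whenever $\beta\le1/\bar\beta$ and $\beta\Lambda^s\ge\bar\beta$.*

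## 5 Analysis of Empirical, Finite-Width Dynamics

The lemmas in this section hold for every $\nu\ne\delta_0$, with $\eta\le\eta_0$ and $n\ge d\ell^C$. They are proved in Appendix B.

Generate each initial neuron by normalizing a standard Gaussian vector, and let $\gamma_j\sim N(0,1)$ be the component of that vector along $q$. Define
$$\delta=\max\{\sqrt{d/n},\,d^{-3/4}\},\qquad\beta_t=\frac{\Lambda^t}{\sqrt d},\qquad W_t=\max_{s\le t}\|w_s\|_\infty,\qquad Z_t=(I-qq^\top)U_t.$$
Let $\Xi_t$ be the matrix of sampling errors, with columns $\hat g_j(U_t)-g_j(U_t)$.

**Definition 5.1 (Phases).** Phase 1 ends at the first time $t_1$ with $\beta_{t_1}\ge m^{-3}$. Given a constant $\bar\beta\ge1$, Phase 2 ends at the first time $t_2$ with $\beta_{t_2}\ge\bar\beta$. Thus $t_1=O(\ell)$ and $t_2-t_1=O(\log m)$.

**Lemma 5.2 (One step).** *The population step does not increase $L$. It is $(1+C_0\eta)$-Lipschitz for the distance $\max_j\|u_j-u_j'\|$, and $L$ is $C_0$-Lipschitz, with $C_0$ universal. W.h.p., $\sup_{U,j}\|\hat g_j(U)-g_j(U)\|=\tilde O(\delta)$.*

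Unless $n\gg d^2$, this bound is larger than the initial overlaps. The following refinement is the heart of the paper.

**Lemma 5.3 (Sampling error along the signal).** *W.h.p., for all $t\le t_1$,*
$$\|\Xi_t^\top q\|_\infty\le\ell^{-3}\big(W_t+d^{-1/2}\big).$$

We describe the idea for nearly linear $n$, ignoring logarithms. After Gaussian conditioning, the preactivations of a training point equal those of a fresh point plus a memory term of size about $\delta^2$. Sampling noise moves each neuron by about $\delta$ per step, so the ReLU gates at any two times differ on at least a fraction $\delta$ of the data. This forces the smallest singular value of $(Z_0,\dots,Z_t)$ to be at least $\delta^{3/2}$.

Flipping the sign of $q^\top x$ leaves the label unchanged. On the preactivations it acts like a Gaussian shift of norm at most $W_t\delta^{-3/2}$. The memory term therefore contributes only about $\delta^2\cdot W_t\delta^{-3/2}\ll W_t$ to the gradient along $q$.

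**Lemma 5.4 (Phase 1).** *With probability $1-O(m^{-1/5})-o(1)$,*
$$\|\gamma\|_\infty\le\log m,\qquad\|w_{t_1}-\beta_{t_1}\gamma\|_\infty\le m^{-1/3}\beta_{t_1},\qquad\|Z_{t_1}\|\le2.$$

In Phase 2 we couple the network to the infinite-width dynamics. Following [LMZ20, M+23], we compare the growth of the coupling error with that of the signal.

**Lemma 5.5 (Phase 2).** *Start the dynamics of Lemma 4.4 at time $t_1$ with $\beta=\beta_{t_1}$. With probability $1-O(m^{-1/7})-o(1)$,*
$$L(U_{t_2})=\mathcal L(\rho_{t_2})+O(m^{-1/10}).$$

*Proof of Theorem 3.3.* Take $\bar\beta$ from Lemma 4.4(b), and let $T_0=1+\log\bar\beta/\log\Lambda$. For large $m$ and $d$, Lemma 5.5 gives $L(U_{t_2})\le2\epsilon/3$ with probability at least $1-\epsilon/2$. By Lemma 5.2, w.h.p. each later step raises $L$ by at most $\tilde O(\delta)$. Over $\ell^2$ steps the total increase is $o(1)$. ∎

## 6 Additional Related Works

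Online SGD on a single neuron needs $\tilde O(d)$ samples at information exponent two [BGJ21]. This is the benchmark proposed in [M+23]. Montanari and Wang [MW26] derive thresholds for full-batch gradient descent to begin recovering the relevant directions. Glasgow and Bruna [GB26] study uniform-in-time approximation of the mean-field limit. Recent analyses of unmodified ReLU training treat linear targets [TXS26] and a two-neuron teacher under population flow [LLWW26]. Super-polynomial lower bounds for fixed features were known for other targets [YS19], and Theorem 3.4 is a standard dimension argument in the style of [KMS20].

Several of our tools are borrowed. Gaussian conditioning comes from approximate message passing [Bol14, BM11]. It has been developed for random initialization [LFW23], and related limits are known for gradient flows [CCM21]. The sign symmetry of even labels is exploited in [CCFM19]. The fact that separated hyperplanes give a well-conditioned ReLU Gram matrix is familiar from the NTK literature [OS20], where it is applied to data points rather than iterates. Lemma 4.2 is a variation-diminishing argument [Kar68], and the instability it finds is the neuron splitting of [FA00].

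## 7 Conclusion

Unmodified projected gradient descent on a constant-width ReLU network learns an unknown direction and an unknown non-polynomial link from nearly linear samples. For Gaussian inputs, this answers the first open question of [M+23] at the sample size asked for in the second.

Three limitations remain. We obtain every fixed accuracy but no rate in $\epsilon$, so the third question of [M+23], on much smaller errors, is not settled. Infinitely supported $\nu$ are covered only generically, and we do not know whether there are exceptions. Links that are not even are not treated.

## A Proofs for Population Dynamics

### A.1 Proof of Lemma 4.1

Differentiation gives
$$v_\rho'(\theta)=\frac1{2\pi}\int\Big(a\sin\theta\arcsin(a\sin\theta)-\frac{a^2\cos^2\theta}{\sqrt{1-a^2\sin^2\theta}}\Big)d(\rho-\nu)(a).\tag{A.1}$$
The fraction is at most $\cos\theta$. So the integrand extends continuously to the closed domain, with values in $[-1,\frac\pi2]$. This gives the continuity claim and $|v_\rho'|\le\frac12$. The claims about $\mathcal T_\rho$ follow, since $v_\rho$ is odd and vanishes at $\pm\frac\pi2$.

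Let $\Delta=\mathcal T_{\rho_t}(\theta)-\theta$, so that $v_{\rho_t}\Delta\ge\Delta^2$. The loss is quadratic in $\rho$, and its first variation has $\theta$-derivative $-v_{\rho_t}$. The linear part of the change in loss is therefore at most $\int(-v_{\rho_t}\Delta+\Delta^2/4)\,d\rho_t$. The quadratic part is $\frac12\|h_{\rho_{t+1}}-h_{\rho_t}\|^2\le\frac18\int\Delta^2d\rho_t$, by the definition of $h_\rho$ and Jensen's inequality. Adding the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Let $F(a)=\rho([0,a])-\nu([0,a])$. Expanding $k'$ and integrating by parts gives $v_\rho(\theta)=\sin\theta\cos\theta\,A(\sin^2\theta)$, where
$$A(s)=\sum_{p\ge1}A_ps^{p-1},\qquad A_p=2pk_p\int a^{2p}d(\nu-\rho)=4p^2k_p\int_0^1a^{2p-1}F(a)\,da.$$
The series converges absolutely on $[0,1]$.

The function $F$ is nondecreasing between atoms of $\nu$ and is not almost everywhere zero. So we can split $(0,1)$ into $J\le2N+2$ intervals on which $F$ has alternating weak signs $e_1,\dots,e_J$, with $F$ not almost everywhere zero on any of them. We claim that
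$$\text{there are no }p_1<\dots<p_J\text{ with }e_iA_{p_i}\le0\text{ for all }i.\tag{A.2}$$
Suppose there were. Choose a nonzero $\psi(a)=\sum_ic_ia^{2p_i-1}$ that vanishes at the $J-1$ division points. By Fact D.1, these are its only positive zeros, they are simple, and the $c_i$ alternate strictly in sign. Normalize $\psi$ so that $c_i$ has sign $e_i$. Then $\psi F\ge0$, and
$$0<\int_0^1\psi F=\sum_i\frac{c_iA_{p_i}}{4p_i^2k_{p_i}}\le0,$$
which is absurd.

By (A.2), the sequence $(A_p)$ is nonzero and has at most $J-1$ sign changes. So $A$ has at most $J-1$ zeros in $(0,1)$, and $\rho$ is supported on at most $J+1$ points.

Let $s_1<\dots<s_r$ be the squares of the atoms of $\rho$ in $(0,1)$. Let $r_0,r_1\in\{0,1\}$ indicate atoms at $0$ and $1$. Between atoms of $\rho$, the function $F$ is nonincreasing. Also $F(0+)\le0$ unless $r_0=1$, and $F(1-)\ge0$ unless $r_1=1$. Hence $(e_1,\dots,e_J)$ is a subsequence of the word
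$$(+)^{r_0}(-+)^r(-)^{r_1}.\tag{A.3}$$

Suppose that $v_\rho'\le0$ at every atom. Then $A(s_i)=0$ and $A'(s_i)\le0$. Moreover $A(0)\le0$ if $r_0=1$, and $A(1)\ge0$ if $r_1=1$. Choose a polynomial $P$ with $P(s_i)=0$, $P'(s_i)=-1$, $P(0)=-1$ and $P(1)=1$.

For any $\tau>0$, the function $A+\tau P$ takes the strict signs opposite to (A.3) at increasing points of $(0,1)$. In particular it takes the signs $-e_1,\dots,-e_J$. It therefore has at least $J-1$ zeros in $(0,1)$, and at least $J$ if its lowest nonzero coefficient has sign $e_1$. In both cases Fact D.1 shows that its coefficients contain a subsequence with strict signs $-e_1,\dots,-e_J$. For small $\tau$, no nonzero $A_p$ has changed sign. This contradicts (A.2). ∎

### A.3 Proof of Lemma 4.3

Fix which of $w_1=0$ and $w_r=1$ hold, and let $I$ index the remaining atoms of $\rho$. Write $\rho-\nu=\sum_b\mu_b\delta_{w_b}$, where $\mu_b>0$ for $b\in I$ and the locations with $b\notin I$ are fixed. Stationarity means
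$$\sum_b\mu_bw_b\arcsin(w_iw_b)=0\qquad(i\in I).$$
These equations are analytic on the open set of strictly ordered tuples in $(0,1)^I$. It suffices to show that all solutions are isolated. If they are not, Fact D.3 gives a nonconstant analytic arc of solutions.

Regard the $w_i$ as functions on this arc. Let $\mathbb K=\mathbb R(w_i:i\in I)$, and let $e\ge1$ be its transcendence degree over $\mathbb R$. Among the functions $\arcsin(w_iw_b)$, choose a $\mathbb Q$-basis $z_1,\dots,z_M$ of their span modulo constants. Here $M\ge1$, because some $\arcsin(w_i^2)$ is nonconstant. Write $\arcsin(w_iw_b)=l_{ib}(z)$, where $l_{ib}$ is affine with constant real coefficients. Define the affine polynomials
$$P_i(X)=\sum_b\mu_bw_b\,l_{ib}(X)\in\mathbb K[X_1,\dots,X_M],$$
and let $R$ be the dimension of their $\mathbb K$-span.

Since $P_i(z)=0$, the field $\mathbb K(z)$ has transcendence degree at most $M-R$ over $\mathbb K$. Each $\exp(\mathrm iz_j)$ has the form $\sqrt{1-c^2}+\mathrm ic$ with $c\in\mathbb K$, so it is algebraic over $\mathbb K$. Fact D.2, applied to $\mathrm iz_1,\dots,\mathrm iz_M$, gives $M+1\le e+M-R$. Thus $R<e$.

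The $\mathbb R$-derivations of $\mathbb K$ form a $\mathbb K$-vector space of dimension $e$. So some derivation $\partial\ne0$ satisfies
$$\sum_{i\in I}\mu_i(\partial w_i)P_i=0\quad\text{in }\mathbb K[X].$$
Apply $\partial$ to the coefficients of this identity, and then substitute $X=z$. The terms containing $P_i(z)$ vanish, which leaves
$$\sum_{i,b\in I}(\mu_i\partial w_i)(\mu_b\partial w_b)\arcsin(w_iw_b)=0.$$
At every point of the arc, the matrix $(\arcsin(w_iw_b))_{i,b\in I}$ is positive definite. Indeed, $\arcsin$ has positive odd Taylor coefficients, and the vectors $(w_i^{2p-1})_{i\in I}$ span $\mathbb R^I$ by Vandermonde's identity. The $\partial w_i$ are real meromorphic functions on the arc, so they all vanish. Hence $\partial=0$, a contradiction. ∎

### A.4 Proof of Theorem 3.2

Use the 1-Wasserstein distance between laws of the angle, and let $\Delta_t=\mathcal T_{\rho_t}(\theta)-\theta$. By Lemma 4.1, $\sum_t\int\Delta_t^2d\rho_t<\infty$. So the distance between consecutive iterates tends to zero, and all limit points are stationary with the same loss. If this loss is zero we are done, since even moments determine a measure on $[0,1]$.

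Otherwise, by Lemma 4.2 we can choose a limit point $\rho$ with the largest number $r$ of atoms. We first show that $\rho_t\to\rho$.

Cut $[0,\frac\pi2]$ into $r$ cells, one around each atom, at points where $v_\rho\ne0$. There are $\tau_0,c>0$ such that every $\rho'$ within distance $\tau_0$ of $\rho$ has two properties. It gives positive mass to each cell with the cuts removed, and $\mathcal T_{\rho'}$ moves every point within $c$ of a cut by at least $c$. In this neighborhood, any particle that changes cell moves by at least $c$. The mass that changes cell at step $s$ is thus at most $c^{-2}\int\Delta_s^2d\rho_s$.

Suppose $\rho_t\not\to\rho$, and fix any small enough $\tau>0$. Take times $t_i\to\infty$ with $\rho_{t_i}\to\rho$, and let $t_i'$ be the first later time at which the distance to $\rho$ reaches $\tau$. A subsequence of $\rho_{t_i'}$ converges to a limit point $\rho^\tau$ at distance exactly $\tau$. By maximality of $r$, it has one atom inside each cell and no others. The mass exchanged during $[t_i,t_i']$ tends to zero, so $\rho^\tau$ has the same masses as $\rho$. Varying $\tau$ gives uncountably many such measures, contradicting Lemma 4.3.

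So $\rho_t\to\rho$. Let $\theta_*$ be an atom with $v_\rho'(\theta_*)>0$, and pick two quantile levels strictly inside the range occupied by this atom. The corresponding quantiles of $\rho_t$ both converge to $\theta_*$. They are the trajectories of two distinct particles, because $\rho_0$ is atomless and each $\mathcal T_{\rho_t}$ is strictly increasing. But for large $t$ we have $\mathcal T_{\rho_t}'>1$ on a fixed neighborhood of $\theta_*$. The distance between the two particles is then eventually increasing, a contradiction. ∎

### A.5 Proof of Lemma 4.4

In this proof write $\beta_s=\beta\Lambda^s$. By (A.1),
$$\mathcal T_\rho'(\theta)=\Lambda\exp\Big(O\Big(\theta^2+\int a^2d\rho\Big)\Big).$$
We claim that, for a small constant $c$,
$$\tfrac12\beta_s\le\theta_s'(\gamma)\le2\beta_s\qquad\text{if }\beta_s\le c^2\text{ and }\beta_s|\gamma|\le c.\tag{A.4}$$
Suppose this holds at all times $s'<s$. Since $|\theta|\le2$, we get $|\theta_{s'}(\gamma)|\le2\beta_{s'}|\gamma|/c$ for all $\gamma$, and hence $\int a^2d\rho_{s'}\le4\beta_{s'}^2/c^2$. In the range of (A.4) we also have $|\theta_{s'}(\gamma)|\le2\beta_{s'}|\gamma|$. The chain rule and geometric summation give $\theta_s'(\gamma)=\beta_se^{O(c^2)}$, which proves (A.4). The constant $c$ is uniform when $\lambda$ is bounded below. Part (a) follows, since only boundedly many further steps occur before $\beta_s$ exceeds $2\bar\beta$.

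For (b), fix a finitely supported $\nu_0\ne\delta_0$ and $\epsilon>0$. We show that one $\bar\beta$ works on an open neighborhood $\mathcal O(\nu_0,\epsilon)$ of $\nu_0$ that omits $\delta_0$.

If not, there is a sequence of runs with $\nu\to\nu_0$ and $\beta\to0$, and times with $\beta_s\to\infty$ at which the loss exceeds $\epsilon/2$. In each run, let $s_*$ be the last time with $\beta_s\le c^2$. For $R\ge1$, apply (A.4) at the last time with $\beta_s\le c^2/R$, and then use $\mathcal T'\ge\frac12$. This gives $\theta_{s_*}'\ge c_R>0$ on $[-R,R]$ in all late runs. Hence any subsequential limit of the laws $\rho_{s_*}$ is atomless.

By Theorem 3.2, the dynamics started from this limit with target $\nu_0$ have loss below $\epsilon/2$ after some finite number $S$ of steps. By continuity, the same holds at time $s_*+S$ in late runs of the subsequence. The loss is nonincreasing, so this is a contradiction. Now take $\mathcal G=\bigcap_{i\ge1}\bigcup_{\nu_0}\mathcal O(\nu_0,1/i)$. ∎

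## B Proofs for Empirical, Finite-Width Dynamics

We choose $C$ so large that each of the finitely many positive powers of $\delta$ used below dominates the accompanying powers of $\ell$.

### B.1 Proof of Lemma 5.2

Differentiating (3.1) gives
$$(I-u_ju_j^\top)g_j(U)=(I-u_ju_j^\top)\Big(\frac1m\sum_l\kappa'(Q_{jl})u_l-Y'(w_j)q\Big),\tag{B.1}$$
which is $m$ times the Riemannian gradient of $L$ in $u_j$. Here $\kappa'(Q_{jl})$ is affine in the angle between $u_j$ and $u_l$, and $Y'(w_j)$ is Lipschitz in $\arcsin w_j$. So (B.1) is bounded, and between $U$ and $U'$ it changes by at most a universal constant times $\|u_j-u_j'\|+\frac1m\sum_l\|u_l-u_l'\|$. The claims about the population step follow from the usual descent lemma and the fact that normalization is 1-Lipschitz outside the unit ball.

For the last claim, it suffices to control the empirical averages of $ab\,\mathbf 1\{u^\top x>0\}$, where $a=\sigma(u'^\top x)-y$ and $b=v^\top x$, uniformly over unit vectors $u,u',v$. Clip $a$ and $b$ at $\pm\log n$. By Facts D.4 and D.5, the clipped class has expected maximal deviation $O(\sqrt{d/n}\log^2n)$.

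The clipping error is at most $4(|a|-\frac12\log n)_+^2+4(|b|-\frac12\log n)_+^2$, which has mean $O(1/n)$. For fixed vectors, the square root of its sum over the sample is an $O(1)$-Lipschitz function of the Gaussian data. Gaussian concentration on a $1/n$-net bounds the sum uniformly by $O(d\log n)$. By Markov's inequality, the total deviation is w.h.p. $O(\sqrt{d/n}\log^3n)=\tilde O(\delta)$. ∎

### B.2 The Gram Matrix in Phase 1

By (B.1), the algorithm has the matrix form
$$U_{t+1}=U_tM_t+\eta\big(qY'(w_t)^\top-\Xi_t\big)N_t^{-1},\qquad M_t=\Big(I+\eta\,\mathrm{diag}(\alpha)-\frac\eta m\kappa'(Q_t)\Big)N_t^{-1}.\tag{B.2}$$
Here $N_t\succeq I$ is the diagonal matrix of normalizing factors. With time indices omitted,
$$\alpha_j=\frac1m\sum_l\kappa'(Q_{jl})Q_{jl}-w_jY'(w_j)+u_j^\top\Xi_j.$$

W.h.p. $U_0$ is within $\tilde O(d^{-1/2})$ of an orthonormal frame $U_0^\circ$ perpendicular to $q$. Let $U_t^\circ$ be the population trajectory from this frame. It stays perpendicular to $q$, and all its pairwise inner products have a common value $c_t$. Put
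$$\varrho_t=\|\bar u_t^\circ\|^2=\frac{1+(m-1)c_t}m,\qquad c_\infty=-\frac1{m-1},\qquad P=\frac{\mathbf 1\mathbf 1^\top}m.$$
Along this trajectory the normalizing factor is $N_t^\circ=(1+\eta^2\kappa'(c_t)^2\varrho_t(1-\varrho_t))^{1/2}$, and
$$M_t^\circ=\mu_tI-\chi_tP,\qquad\mu_t=\frac{1+\eta\kappa'(c_t)\varrho_t}{N_t^\circ},\qquad\chi_t=\frac{\eta\kappa'(c_t)}{N_t^\circ}.$$
Since $\varrho_{t+1}=(\mu_t-\chi_t)^2\varrho_t$, induction gives, for large $m$,
$$1\le\mu_t\le1+\varrho_t,\qquad0\le\mu_t-\chi_t\le1-\frac\eta{10},\qquad\varrho_t\le\frac1m\Big(1-\frac\eta{10}\Big)^t.\tag{B.3}$$
It follows that $\chi_t=\chi+O(\varrho_t)$ with $\chi=\eta\kappa'(c_\infty)$. Also, each neuron of $U_t^\circ$ moves a total distance $O(m^{-1/2})$.

**Lemma B.1.** *W.h.p., for all $t\le t_1$ with $\|w_t\|_\infty\le m^{-2}$,*
$$\|Q_t-Q_t^\circ\|_F+\|M_t-M_t^\circ\|+\|N_t-N_t^\circ I\|\lesssim m\|w_t\|_\infty+\ell^{-3}.$$
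*The same bound holds for the largest absolute column sum of $M_t-M_t^\circ$.*

*Proof.* Let $t_0=\lceil80\eta^{-1}\log\ell\rceil$, so that $\varrho_{t_0}\le\ell^{-8}$. For $t\le t_0$, Lemma 5.2 gives $\|U_t-U_t^\circ\|=\tilde O(\delta+d^{-1/2})\le\ell^{-8}$. For $t_0\le t\le t_1$, it gives $L(U_t)\le L(U_{t_0}^\circ)+O(\ell^{-8})$.

By (3.1), $L(U)$ equals a constant plus $\frac1{2m^2}\sum_{j\ne l}\kappa(Q_{jl})+O(\|w\|_\infty^2)$. We have $\kappa''\ge\frac1{2\pi}$, $\kappa'(c_\infty)\ge0$ and $\sum_{j\ne l}(Q_{jl}-c_\infty)=\mathbf 1^\top Q\mathbf 1\ge0$. Therefore
$$\sum_{j\ne l}\big(\kappa(Q_{jl})-\kappa(c_\infty)\big)\ge\frac1{4\pi}\sum_{j\ne l}(Q_{jl}-c_\infty)^2.$$
For $Q=Q_t$ with $t\ge t_0$, the left side is $O(m^2(\|w_t\|_\infty^2+\ell^{-8}))$. This proves the bound on $Q_t$. Its off-diagonal entries then lie in $[-\frac12,\frac12]$, where $\kappa'$ is Lipschitz. The other bounds follow from (B.1), (B.2) and Lemma 5.2. ∎

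### B.3 Proof of Lemma 5.3

If $n>d^{5/2}$ or $W_t>\ell^{-3}$, Lemma 5.2 already gives the claim. So assume $\delta=\sqrt{d/n}\ge d^{-3/4}$, and consider only times $t\le t_1$ with $W_t\le\ell^{-3}$. Set
$$K=m(t_1+1)=\tilde O(1),\qquad\omega=\delta^{15/8}+\delta^{3/8}d^{-1/2}.$$
Then $n^{-1/2}\le\omega\le2\delta^{25/24}$.

For $F\in\mathbb R^m$, define $\varphi(F,y)\in\mathbb R^m$ by
$$\varphi_j(F,y)=\Big(\frac1m\sum_l\sigma(F_l)-y\Big)\mathbf 1\{F_j>0\}.$$
Let $X\in\mathbb R^{n\times d}$ be the data matrix, and let $\Phi_t=\varphi(XU_t,y)$, applied row by row. The empirical gradients are the columns of $X^\top\Phi_t/n$. Subscripts such as $\le t$ denote horizontal concatenation over time.

**Step 1: Gaussian conditioning.** Condition on $U_0$ and the label noise. The labels and iterates depend on $X$ only through the successive products
$$Xq,\quad XU_0,\quad X^\top\Phi_0,\quad XU_1,\quad\dots,\quad X^\top\Phi_{t_1},$$
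which we reveal one column at a time. Orthonormalize the right factors into $E=(e_0=q,e_1,\dots,e_K)$ and the left factors into $B=(b_1,\dots,b_K)$. If a factor lies in the span of earlier ones, choose any new orthogonal unit vector as a function of the past.

At each stage, the block of $X$ orthogonal to the earlier $e$'s and $b$'s is conditionally standard Gaussian. Form $G_a$ from $Xe_a$ by replacing its components along earlier $b$'s with fresh standard Gaussians. Form $H_c$ from $X^\top b_c$ in the same way using earlier $e$'s, and then project out $\mathrm{span}(q,U_0)$. The $G_a$ are independent standard Gaussian vectors in $\mathbb R^n$, with $G_0=Xq$. The $H_c$ are independent standard Gaussian vectors in $\mathrm{span}(q,U_0)^\perp$.

Let $\Gamma_{ca}=b_c^\top G_a$ if $b_c$ precedes $e_a$, and let $\Gamma_{ca}=H_c^\top e_a$ otherwise. In the first case $b_c^\top Xe_a=H_c^\top e_a$, and in the second $b_c^\top Xe_a=b_c^\top G_a$. Consequently
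$$XU_t=GE^\top U_t+B(H^\top-\Gamma E^\top)U_t,\qquad X^\top\Phi_t=EG^\top\Phi_t+(H-E\Gamma^\top)B^\top\Phi_t.\tag{B.4}$$
In the first identity, only the columns of $B$ from rounds before $t$ have nonzero coefficients.

Each $\Gamma_{ca}$ is conditionally centered Gaussian with variance at most one. So w.h.p. all entries of $G$, $\Gamma$ and $y$ are $\tilde O(1)$, and $H^\top H=d(I+\tilde O(d^{-1/2}))$.

**Step 2: A low-dimensional model for one sample.** Take matrices $C_s\in\mathbb R^{(K+1)\times m}$ with unit columns and $R_s\in\mathbb R^{sm\times m}$ with $\|R_s\|\le\omega$, for $s\le t$. For $\xi\in\mathbb R^{K+1}$ and $y\in\mathbb R$, define recursively
$$F_s=C_s^\top\xi+R_s^\top\big(\varphi(F_0,y),\dots,\varphi(F_{s-1},y)\big).$$
Let $r=|y|+\max_s\|C_s^\top\xi\|_\infty$. Since $2K\omega\le1$, induction gives $\|\varphi(F_s,y)\|_\infty\le2r$ and $\|F_s-C_s^\top\xi\|_\infty\le2K\omega r$. So the difference $D_{s,j}=\varphi_j(F_s,y)-\varphi_j(C_s^\top\xi,y)$ satisfies
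$$|D_{s,j}|\le2K\omega r+r\,\mathbf 1\{|(C_s^\top\xi)_j|\le2K\omega r\}.\tag{B.5}$$
Let $\xi$ be standard Gaussian and $y=h_\nu(\xi_0)+\zeta$. Truncating all Gaussian coordinates at $\ell$ in (B.5) gives
$$\mathbb E\big[(1+|y|+\|\xi\|)\,|D_{s,j}|\big]=\tilde O(\omega).\tag{B.6}$$

The rows of $(G,y)$ are independent copies of $(\xi,y)$. The functions $\xi_a\varphi_j(F_s,y)$ and $\varphi_j(F_0,y)\varphi_l(F_s,y)$ have $\mathrm{poly}(K)$ parameters and are computed with $\mathrm{poly}(K)$ arithmetic operations and comparisons. They have the envelope $4(|y|+\|\xi\|)^2$. By Facts D.4 and D.5, w.h.p.
$$\text{their row averages are within }\tilde O(n^{-1/2})\text{ of their means, for all parameters at once.}\tag{B.7}$$

**Step 3: The inductive hypothesis.** We prove by induction on $t$ that
$$XU_s=GE^\top U_s+\Phi_{<s}R_s\quad\text{with }\|R_s\|\le\omega,\qquad\text{for all }s\le t.\tag{B.8}$$
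This holds for $t=0$ by (B.4). Assume it for $t$. No hidden constant below depends on $t$.

The rows of $XU_s$ are now given by Step 2 with $C_s=E^\top U_s$. In particular $\|\Phi_s\|=\tilde O(\sqrt n)$. Also $g_j(U_s)=E\,\mathbb E[\xi\varphi_j(C_s^\top\xi,y)]$, where the parameters are held fixed in the expectation. So (B.4), (B.6) and (B.7) give
$$\Xi_s=\frac1nHB^\top\Phi_s+\tilde O(\omega)\qquad(s\le t).\tag{B.9}$$
Let $S_s=H^\top U_s/(\delta\sqrt d)$. Then $S_0=0$, and multiplying (B.2) by $H^\top$ gives
$$S_{s+1}=S_sM_s-\frac\eta{\sqrt n}B^\top\Phi_sN_s^{-1}+\tilde O(\omega/\delta)\qquad(s\le t).\tag{B.10}$$
By Lemma B.1, $M_s=M_s^\circ+O_m(\ell^{-3})$. By (B.3), all products of consecutive $M_s$ then have norm $O(1)$. Equation (B.2) now gives $U_s=U_s^\circ+o(1)$, and therefore
$$\|u_{s,l}-u_{0,l}^\circ\|=O(m^{-1/2}).\tag{B.11}$$

**Step 4: No neuron returns close to an earlier position.** Fix $j\ne j'$, and let $\varepsilon\in\mathbb R^m$ have entries $1$ at $j$, $-1$ at $j'$, and $0$ elsewhere. Put $\psi=\Phi_0\varepsilon/\sqrt n$. By (B.6), (B.7), (B.11) and the Cauchy–Schwarz inequality, $\|\psi\|=O(1)$ and, entrywise,
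$$\frac1{\sqrt n}\psi^\top\Phi_s=c_1\varepsilon^\top+O(m^{-1/4}).$$
The main term is the population value at $U_0^\circ$, computed using the symmetry between $j$ and $j'$. Its coefficient is
$$c_1=\mathbb E\big[(f_{U_0^\circ}(x)-y)^2\,\mathbf 1\{x^\top u_{0,j}^\circ>0\ge x^\top u_{0,j'}^\circ\}\big]\ge\tfrac14\mathrm{Var}(y)>0.$$

Consider the row vector $p_s=\psi^\top BS_s$. Since $BB^\top\Phi_s=\Phi_s$, (B.10) first gives $\|p_s\|=O_m(\ell)$ and then, entrywise,
$$p_{s+1}=p_s(\mu_sI-\chi_sP)-\eta c_1\varepsilon^\top+O(m^{-1/4}).$$
By (B.3), the mean of the entries of $p_s$ stays $O(m^{-1/4})$. For large $m$ it follows that $p_{s+1,j}\le\mu_sp_{s,j}-\eta c_1/2$. Since $p_0=0$ and $\mu_s\ge1$, the entry $p_{s,j}$ decreases by at least $\eta c_1/2$ at every step.

But $p_{s,j}$ is one fixed linear functional, of norm $O(1/\delta)$, applied to $u_{s,j}$. Hence $\|u_{s,j}-u_{s',j}\|\gtrsim\delta$ for distinct $s,s'\le t$. Together with (B.11), this shows that any two of the lines spanned by the vectors $u_{s,j}$, $s\le t$, meet at an angle $\gtrsim\delta$.

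**Step 5: The matrix $\Phi_{\le t}$ is well conditioned.** Take coefficients $c$ with $\|c\|_\infty=|c_{s,j}|=1$, and let
$$\Psi(x,y)=\sum_{s'\le t}\sum_lc_{s',l}\,\varphi_l(U_{s'}^\top x,y).$$
For a fresh sample, write $x=\bar x+au$, where $u=u_{s,j}$ and $\bar x\perp u$. Choose $c_0>0$ with $\inf_b\mathbb P(|y-b|\ge2c_0)\ge2c_0$. Consider two conditions on $(\bar x,\zeta)$:

1. $|f_{U_s}(\bar x)-h_\nu(q^\top\bar x)-\zeta|\ge c_0$.
2. $|u_{s',l}^\top\bar x|>\tau$ for all $(s',l)\ne(s,j)$.

The first has probability at least $c_0$. Indeed $W_t=o(1)$, so up to $o(1)$ in probability the expression is a function of $(I-qq^\top)x$ minus the independent variable $y$. By Step 4, the second fails with probability $O(K\tau/\delta)$. Take $\tau$ to be a small constant times $\delta/K$, so that both hold with probability at least $c_0/2$.

When both hold and $0<a\le\tau$, exactly one gate differs between the inputs $\bar x\pm au$. The two values of $\Psi$, with the same noise $\zeta$, then differ by at least $c_0-O(K\tau)$. Hence
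$$\mathbb P(|\Psi|\ge c_0/4)\gtrsim\delta/K.$$

The sets $\{|\Psi|\ge c_0/4\}$, over all weights and coefficients, have $O(Kd)$ parameters and are described by $2^{O(K)}$ polynomial inequalities of bounded degree. By Fact D.4, their VC dimension is $O(K^2d)$. Since $K^2d\log n/n=\tilde O(\delta^2)\ll\delta/K$, Fact D.5 shows that w.h.p. each such set of probability $\gtrsim\delta/K$ contains $\gtrsim n\delta/K$ training samples. So the smallest singular value satisfies
$$s_{\min}(\Phi_{\le t})\gtrsim\sqrt{n\delta}/K.\tag{B.12}$$

**Step 6: Closing the induction.** Unrolling (B.10) gives
$$S_{t+1}=n^{-1/2}B^\top\Phi_{\le t}A+\tilde O(\omega/\delta),\qquad\|A\|=\tilde O(1).$$
Substituting this in (B.4) yields
$$XU_{t+1}-GE^\top U_{t+1}=\delta^2\Phi_{\le t}A+B_{\le t}\cdot\tilde O(\sqrt d\,\omega+1).$$
By (B.12), $B_{\le t}=\Phi_{\le t}T$ with $\|T\|=\tilde O((n\delta)^{-1/2})$. The right side is therefore $\Phi_{\le t}R_{t+1}$, with
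$$\|R_{t+1}\|=\tilde O\big(\delta^2+\delta^{1/2}\omega+\delta^{1/2}d^{-1/2}\big)=\tilde O(\delta^{1/8}\omega)\le\omega.$$
This proves (B.8) at all the times under consideration.

**Step 7: Using evenness.** If $\delta^{3/2}\le d^{-1/2}$, then $\omega\le2\delta^{3/8}d^{-1/2}$. The lemma then follows from (B.9) and $H^\top q=0$. So assume $\delta^{3/2}>d^{-1/2}$, which gives $\omega\le2\delta^{15/8}$.

By (B.2) and (B.9),
$$Z_{s+1}-Z_sM_s=-\frac\eta nHB^\top\Phi_sN_s^{-1}+\tilde O(\omega).$$
The columns of $Z_0$ are nearly orthonormal and are orthogonal to those of $H$. By (B.12), the matrix $(Z_0,\,Z_1-Z_0M_0,\,\dots,\,Z_t-Z_{t-1}M_{t-1})$ thus has smallest singular value $\gtrsim\delta^{3/2}/K$. It equals $Z_{\le t}$ times a matrix of norm $O(1)$. Hence
$$s_{\min}(Z_{\le t})\gtrsim\delta^{3/2}/K.$$

Write $\xi=(\xi_0,z)$. Then $C_s^\top\xi=\xi_0w_s+\bar C_s^\top z$, where $\bar C_s$ holds the coordinates of $Z_s$ in the basis $e_1,\dots,e_K$. By the last display, there is $v\in\mathbb R^K$ with
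$$\bar C_s^\top v=w_s\quad\text{for all }s\le t,\qquad\|v\|=\tilde O(\delta^{-3/2}W_t).$$
So $C_s^\top\xi=\bar C_s^\top(z+\xi_0v)$ for all $s\le t$, and $D_{t,j}$ is a function $D(z+\xi_0v,y)$.

Because the link is even, the sign of $\xi_0$ is uniform given $(|\xi_0|,y,z)$. Differentiating the Gaussian density gives
$$\partial_a\mathbb E_zD(z+av,y)=\mathbb E_z\big[(v^\top z)D(z+av,y)\big],$$
which needs no smoothness of $D$. Therefore
$$|\mathbb E[\xi_0D_{t,j}]|\le\mathbb E\Big[\xi_0^2\sup_{|a|\le|\xi_0|}\mathbb E_z\big|(v^\top z)D(z+av,y)\big|\Big]=\tilde O(\|v\|\omega)=\tilde O(\delta^{3/8}W_t).$$
The middle estimate uses (B.5), truncation at $\ell$, and the bounded density of $(\bar C_t^\top z)_j$.

Finally, $Xq=G_0$ and (B.7) give $(\Xi_t^\top q)_j=\mathbb E[\xi_0D_{t,j}]+\tilde O(n^{-1/2})$. Since $n^{-1/2}=\delta d^{-1/2}$, the lemma follows. ∎

### B.4 Proof of Lemma 5.4

With probability $1-O(m^{-1/5})$, we have $\|\gamma\|_\infty\le\log m$ and $\|P\gamma\|_\infty\le m^{-2/5}$. W.h.p. $\sqrt d\,w_0=\gamma+o(1)$.

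We have $Y'(s)=\lambda s+O(|s|^3)$. While $W_t\le m^{-2}$, equation (B.2) and Lemmas B.1 and 5.3 therefore give, in sup norm,
$$w_{t+1}=(\Lambda I-\chi P)w_t+O\big((\varrho_t+mW_t+\ell^{-3})(W_t+d^{-1/2})\big).$$
Also $(\Lambda I-\chi P)^t=\Lambda^t(I-a_tP)$ with $a_t\in[0,1]$.

Let $t\le t_1$, and suppose $W_s\le2\beta_s\log m$ for all $s<t$. Then
$$\|w_t/\beta_t-\gamma\|_\infty\le m^{-2/5}+o(1)+O(\log m)\sum_{s<t}\big(\varrho_s+m\beta_s\log m+\ell^{-3}\big)\le m^{-1/3}.$$
Here we used $\sum_s\varrho_s=O(1/m)$, $\sum_{s<t_1}\beta_s=O(m^{-3})$ and $t_1=O(\ell)$. This closes the induction. Lemma B.1 also gives $\|Z_{t_1}\|^2\le\|Q_{t_1}\|\le4$. ∎

### B.5 Proof of Lemma 5.5

Work on the event of Lemma 5.4. The length of Phase 2 is bounded independently of $d$. By Lemma 5.2, replacing its steps by population steps changes the final loss by $o(1)$. So assume $\Xi_t=0$ from time $t_1$ on.

**One step of the finite network.** Let $\vartheta=\arcsin w$ and $\tau=\|Z\|/\sqrt m$. Let $\bar w$ be the mean of the $w_j$, and let $\hat\rho$ be the empirical law of the $|w_j|$. The vector being projected on the right of (B.1) equals $a_jq+p_j$, where
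$$a_j=\frac{\bar w}4+\frac1m\sum_lk'(Q_{jl})w_l-Y'(w_j),\qquad p_j=\frac1m\sum_l\kappa'(Q_{jl})z_l,\qquad\|p_j\|\le\tau.$$
If $p_j$ were zero, the new angle would be $\vartheta_j-\arctan(\eta a_j\cos\vartheta_j)$.

Including $p_j$ changes this angle by $O(\tau\|\vartheta\|_\infty)$. When $\|\vartheta\|_\infty$ is bounded below, this holds because the angle is Lipschitz on the sphere. When it is small, it holds because $p_j\perp q$: the $q$-component of the update, which is $O(\|\vartheta\|_\infty)$, changes by $O(\tau|w_j|)$, and the normalization changes by $O(\tau)$.

Next, $Q_{jl}=w_jw_l+z_j^\top z_l$ and $\frac1m\sum_l(z_j^\top z_l)^2\le\tau^2$. Since $k'$ is Hölder continuous with exponent $\frac12$, we obtain, in sup norm,
$$\vartheta_{t+1}=\mathcal F(\vartheta_t)+O(\tau_t^{1/2}\|\vartheta_t\|_\infty),\qquad\mathcal F(\vartheta)_j=\vartheta_j+\arctan\Big(\eta v_{\hat\rho}(\vartheta_j)-\frac\eta4\bar w\cos\vartheta_j\Big).\tag{B.13}$$
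In sup norm and uniformly in $m$, the map $\mathcal F$ is globally Lipschitz and has bounded second derivative near $0$. Its derivative at $0$ is $\mathcal A=\Lambda I-\frac\eta4P$. Hence $\mathcal F-\mathcal A$ is $O(b)$-Lipschitz on $\{\|\vartheta\|_\infty\le b\}$.

The matrix $\kappa'(Q)/m$ is positive semidefinite with trace $\frac12$, and $\alpha_j=a_jw_j+u_j^\top p_j$. So (B.2) also gives
$$\|Z_{t+1}\|\le\big(1+O(\|\vartheta_t\|_\infty+\tau_t)\big)\|Z_t\|.\tag{B.14}$$

**Sampling the infinite-width particles.** Let $\bar\theta_t=(\theta_t(\gamma_j))_{j\le m}$, and define
$$\mathcal E_t=\Big|\frac1m\sum_j\sin\bar\theta_{t,j}\Big|+\sum_p2pk_p\Big|\frac1m\sum_j\sin^{2p}\bar\theta_{t,j}-\int a^{2p}d\rho_t\Big|.$$
Then $\|\bar\theta_{t+1}-\mathcal F(\bar\theta_t)\|_\infty\le\mathcal E_t$. The $\gamma_j$ are independent and $\theta_t$ is odd, so Lemma 4.4(a) gives $\mathbb E\mathcal E_t=O(\beta_t/\sqrt m)$. By Markov's inequality and a union bound, with probability $1-O(m^{-1/6}\log m)$ we have $\mathcal E_t\le m^{-1/3}\beta_t$ throughout Phase 2.

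**The coupling.** Let $\Delta_t=\vartheta_t-\bar\theta_t$ and $b_t=\min\{1,\beta_t\log m\}$. Then $\sum_{t\le t_2}b_t=O(\log\log m)$. Lemma 5.4 gives $\|\Delta_{t_1}\|_\infty=O(m^{-1/3}\beta_{t_1})$ and $\|Z_{t_1}\|\le2$. We show by induction that
$$\|Z_t\|\le m^{1/10},\qquad\|\Delta_t\|_\infty\le m^{-1/10}\beta_t.\tag{B.15}$$
While this holds, $\|\vartheta_t\|_\infty+\|\bar\theta_t\|_\infty=O(b_t)$ and $\tau_t\le m^{-2/5}$. Iterating (B.14) gives $\|Z_{t+1}\|\le(\log m)^{O(1)}$. By (B.13),
$$\Delta_{t+1}=\mathcal A\Delta_t+O\big(b_t\|\Delta_t\|_\infty+m^{-1/5}\beta_t\log m\big).$$
The operator $\mathcal A^s$ has sup norm at most $2\Lambda^s$. Dividing by $\beta_{t+1}$ and applying the discrete Grönwall inequality gives $\|\Delta_{t+1}\|_\infty\le m^{-1/5}(\log m)^{O(1)}\beta_{t+1}$. This proves (B.15) for large $m$.

At time $t_2$, formula (3.1) gives $L(U)=\mathcal L(\hat\rho)+\bar w^2/8+O(\tau)$. Both $|\bar w|$ and $|\mathcal L(\hat\rho)-\mathcal L(\rho_{t_2})|$ are $O(\mathcal E_{t_2}+\|\Delta_{t_2}\|_\infty)=O(m^{-1/10})$. ∎

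## C Missing Proofs in Section 3

*Proof of Lemma 3.1.* Take the conditional expectation of $f_U$ given $q^\top x$, and then its even part. The result is $h_{\hat\rho}$, where $\hat\rho$ is the empirical law of the $|w_j|$. Both operations are $L^2$ contractions that fix $h$. The map $\rho\mapsto h_\rho$ is continuous and $\mathcal P$ is compact, so an approximable $h$ equals some $h_\nu$.

Conversely, choose overlaps in pairs $\pm w_j$ with $\hat\rho\to\nu$. Choose the components perpendicular to $q$ mutually orthogonal. Then (3.1) gives $L(U)=\mathcal L(\hat\rho)+O(1/m)\to0$. ∎

*Proof of Theorem 3.4.* The degree-$2p$ Hermite component of the target is $c\,\psi_q$, where $c^2=k_p(\int a^{2p}d\nu)^2$ and $\langle\psi_q,\psi_{q'}\rangle=(q^\top q')^{2p}$. Let $\Pi$ be the orthogonal projection onto the space of degree-$2p$ components of $\mathcal S$, which has dimension at most $n$. The error is at least $c^2(1-\|\Pi\psi_q\|^2)$. With $\Sigma=\mathbb E[\psi_q\otimes\psi_q]$ and $q'$ an independent copy of $q$,
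$$\mathbb E\|\Pi\psi_q\|^2=\mathrm{tr}(\Pi\Sigma)\le\sqrt n\,\|\Sigma\|_{\mathrm{HS}}=\sqrt{n\,\mathbb E(q^\top q')^{4p}}\le C_p\sqrt n\,d^{-p}.\qquad∎$$

## D Toolbox

**Fact D.1 (Descartes' rule; [PS76, Part V, Chapter 1]).** Let a nonzero real power series have radius of convergence $R$. Its number of zeros in $(0,R)$, counted with multiplicity, is at most the number of sign changes of its coefficients.

**Fact D.2 (Ax–Schanuel; [Ax71]).** Let $z_1,\dots,z_M$, with $M\ge1$, be holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_M,e^{z_1},\dots,e^{z_M})$ has transcendence degree at least $M+1$ over $\mathbb C$.

**Fact D.3 (Curve selection; [Łoj65]).** If the common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^r$ has a non-isolated point, then it contains a nonconstant analytic arc.

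**Fact D.4 ([GJ95]).** Consider a class of sets with $p$ real parameters. If membership is a fixed Boolean combination of $s$ polynomial inequalities of bounded degree, the VC dimension is $O(p\log(2s))$. If membership is decided by $T$ arithmetic operations and comparisons, the VC dimension is $O(pT)$.

**Fact D.5 ([VW96, Theorems 2.6.7 and 2.14.1]; [AS93]).** Take $n$ independent, identically distributed samples.

- If the subgraphs of a function class have VC dimension $V$ and the class has envelope $F$, then the expected maximal deviation of the sample averages from their means is $O(\|F\|_{L^2}\sqrt{V/n})$.
- For a class of sets of VC dimension $V$, with probability at least $1-1/n$, every set of probability $p\ge C_1V\log n/n$ contains at least $np/2$ samples. Here $C_1$ is universal.
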